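# Accelerated Mirror Descent from Exponentially Many Starting Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated mirror descent minimizes a convex function with $L$-Lipschitz gradient at the rate $O(LD/k^2)$, where $D$ is the Bregman divergence between a minimizer and the starting point. We show that, in every finite-dimensional normed space and for every strongly convex mirror map, a method with $3k$ oracle calls can exploit exponentially many starting points. If $D_j$ is the divergence to the best of the first $2^j-1$ points of a list, then $D$ can be replaced by a weighted mean of $D_1,\dots,D_k$. This mean never exceeds $D_1$, and it is $O(D_k)$ when $D_j\le (k/j)^aD_k$ for a fixed $a<1$.

A second theorem treats jointly convex families of mirror maps. For the Euclidean norm it gives the rate $O(L\omega^2/k^3)$ on every compact convex set of Gaussian width $\omega$.

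As an application, we determine the deterministic minimax error for $n\times n$ matrices and $k\le n^2/4$. We do so on Schatten $p$-balls with smoothness in the Schatten $q$-norm ($1\le p\le2$, $q\ge p$), up to constants depending on $p$ and $q$, and on the spectrahedron with the trace norm.

The methods take the target accuracy as an input. Only oracle calls are counted, and the absolute constants are large.

## 1 Introduction

Consider the minimization of a convex function $f$ over a closed convex set $X$, where $\nabla f$ is $L$-Lipschitz for a given norm. Mirror descent [Nemirovski and Yudin, 1983] adapts to this norm through a strongly convex function $\psi$, and Nesterov [2005] showed how to accelerate in such a geometry. Krichene, Bayen and Bartlett [2015] derived an accelerated mirror descent method from an ODE. With $\psi$ normalized to be 1-strongly convex, their discrete-time theorem reads

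$$f(\tilde x^{(k)})-f^\star\le \frac{r^2D_{\psi^*}(z_0,z^\star)}{sk^2}+\frac{f(x_0)-f^\star}{k^2},\tag{1}$$

where $r\ge3$ and the step size $s$ is at most $1/(2L)$. The geometry enters through one number, the divergence between the starting point and the solution.

Guzmán and Nemirovski [2015] proved that this rate is optimal up to logarithms on high-dimensional $\ell_p$ balls, $p\le 2$, with smoothness measured in $\ell_p$. Guzmán [2015] asked what happens when smoothness is measured in another norm, both for vectors and for matrices. The vector question was recently answered up to logarithmic factors. The nonsmooth case is due to Bullins et al. [2026], who connect it with fat-shattering dimensions, and to Martínez-Rubio and Guzmán [2026]. The smooth case is due to Martínez-Rubio et al. [2026] and, on the $\ell_1$ ball, to Loginov et al. [2026]. These last two works combine accelerated level methods [Lan, 2015] with centers of convex bodies that move slowly.

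In this article, we improve (1) in the generality in which it is stated. The divergence from one starting point is replaced by a smaller quantity that depends on a list of starting points (Theorem 1) or on a convex family of them (Theorem 2). Both bounds depend on the individual solution, as (1) does. Both recover the order of (1) when there is one starting point.

The gain can be polynomial, and for matrix problems the new bounds are sharp (Theorem 3). In the table, $L=1$, $n\le k\le n^2/4$, $1\le p\le 2$ and $q\ge p$.

| Feasible set | Norm | Order of (1) | Deterministic minimax error |
|---|---|---|---|
| spectrahedron, trace norm ball | trace | $\ln n/k^2$ | $\ln(en^2/k)/k^2$ |
| trace norm ball | Frobenius | $1/k^2$ | $n/k^3$ |
| Schatten $p$-ball | Schatten $q>1$ | $1/k^2$ | $(n/k)^{2/p-2/\min(q,2)}/k^2$ |

In the first row, the best earlier bounds known to us are $O(\ln n/k^2)$ [Nesterov and Nemirovski, 2013] and $\Omega(1/(k^2\ln k))$ for $k\le cn$ [Guzmán and Nemirovski, 2015].

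Several ideas come from earlier work. Dadush, Jiang and Reis [2022] ran mirror descent from a net of starting points to prove covering bounds in discrepancy theory, and our relative entropy net is theirs. The proof of Theorem 1 uses the minimax and chaining arguments of online learning [Abernethy et al., 2009; Rakhlin et al., 2015] and the experts of Ben-David et al. [2009]. Related fast rates appear in Daskalakis and Golowich [2022] and Bullins et al. [2026]. The alternation between descent steps and cuts follows the level methods cited above.

Section 2 fixes the setting. Section 3 turns any predictor for a simple game into an accelerated method. Section 4 gives two predictors and the resulting rates, and Section 5 treats matrix problems. The longer proofs are in the appendices.

## 2 Distance generating functions and starting points

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $X\subset E$ be nonempty, closed and convex. We call $f$ *$L$-smooth* if it is convex and differentiable and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $X$. An oracle call at $y$ returns $f(y)$ and $\nabla f(y)$. All other computations are free. We write $t_+=\max(t,0)$.

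A *distance function* is a proper closed function $\psi:E\to[0,\infty]$ that is 1-strongly convex for $\|\cdot\|$. Its conjugate is finite and differentiable, and

$$\psi^*(\zeta+g)\le\psi^*(\zeta)+\langle g,\nabla\psi^*(\zeta)\rangle+\tfrac12\|g\|_*^2.\tag{2}$$

A 1-strongly convex mirror map $\psi$ and a dual starting point $\zeta_i$ define the distance function

$$\psi_i(x)=\psi(x)+\psi^*(\zeta_i)-\langle\zeta_i,x\rangle .$$

If $x^\star=\nabla\psi^*(z^\star)$, then $\psi_i(x^\star)=D_{\psi^*}(\zeta_i,z^\star)$, the quantity in (1).

We allow an arbitrary list $\psi_1,\psi_2,\dots$ of distance functions, so the mirror map may also vary along the list. Define

$$D_j(x)=\min_{1\le i<2^j}\psi_i(x),\qquad \Gamma_k(x)=\sum_{j=1}^k\sqrt{\frac{D_j(x)\ln(ek/j)}{j}},\qquad \mathcal D_k(x)=\frac{\Gamma_k(x)^2}{12k}.$$

**Proposition 1.** *We always have $\mathcal D_k(x)\le\psi_1(x)$. If $0\le a<1$ and $D_j(x)\le (k/j)^aD$ for all $j\le k$, then $\mathcal D_k(x)\le C_aD$, where $C_a$ depends only on $a$.*

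*Proof.* Comparing the sum with the integral of a decreasing function gives

$$\Gamma_k(x)\le\sqrt{kD}\int_0^1t^{-(1+a)/2}\sqrt{\ln(e/t)}\,dt,$$

and the integral is finite. For the first claim take $a=0$ and $D=\psi_1(x)$. By Cauchy–Schwarz, the square of the integral is then at most $\int_0^1t^{-1/2}dt\cdot\int_0^1t^{-1/2}\ln(e/t)\,dt=12$. ∎

## 3 Acceleration with a predictor

We first isolate the property of the mirror variable that acceleration requires.

**Definition 1.** Let $S\subset X$, $\delta>0$ and $k\ge1$. Consider a deterministic rule that, in rounds $t=1,\dots,k$, announces $z_t\in X$ and then receives $g_t$ with $\|g_t\|_*\le1$. Put

$$h_t(x)=\big(1+\langle g_t,x-z_t\rangle/\delta\big)_+ .$$

The rule is a *$(\delta,k)$-predictor for $S$* if, for every sequence $g_1,\dots,g_k$,

$$\sum_{t=1}^kh_t(x)\ge k/24\qquad\text{for all }x\in S.$$

Thus no point of $S$ can be separated from all the predictions with margin $\delta$, even approximately.

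---

**Algorithm 1.** Accelerated descent with a $(\delta,k)$-predictor

1. Choose $x\in X$. Set $v=f(x)$, $\alpha=1$, $t=1$ and $Q=L\delta^2$.
2. **While** $t\le k$, repeat steps 3 to 6.
3. Call the oracle at $y=(1-\alpha)x+\alpha z_t$, and let $\ell=f(y)+\langle\nabla f(y),\cdot-y\rangle$.
4. Let $u$ minimize $\ell$ over $B=\{u\in X:\|u-z_t\|\le\delta\}$.
5. *Descent.* If $\ell(u)\le v-Q\alpha$, set, in this order,
$$x\leftarrow(1-\alpha)x+\alpha u,\qquad v\leftarrow(1-\alpha)v+\alpha\ell(u)+\tfrac12Q\alpha^2,\qquad\alpha\leftarrow\min(1,2\alpha).$$
6. *Cut.* Otherwise, send the predictor a vector $g_t$ with $\|g_t\|_*\le1$ such that
$$h_t\le H:=\Big(2+\frac{\ell-v}{Q\alpha}\Big)_+\quad\text{on }X,\tag{3}$$
and set $\alpha\leftarrow\alpha/2$, $t\leftarrow t+1$.
7. Return $\hat x=x$.

---

**Lemma 1.** *Let $f$ be $L$-smooth, and run Algorithm 1 with a $(\delta,k)$-predictor for $S$. Then a vector satisfying (3) exists at every cut, and there are at most $3k$ oracle calls, all in $X$. The final values of $\hat x$ and $v$ satisfy*

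$$f(\hat x)\le v\le f(x^\circ)+864\,L\delta^2/k\qquad\text{for all }x^\circ\in S.$$

The proof is in Appendix A. The algorithm does not search for the optimal value, so some cuts wrongly penalize the solution. Doubling and halving $\alpha$ lets us charge those cuts to earlier descent steps, an accounting similar to that of Cartis and Scheinberg [2018] for unreliable line searches.

## 4 Convergence rates

### 4.1 A list of starting points

**Lemma 2.** *For every list of distance functions, every $\delta>0$ and every $k\ge1$, there is a $(\delta,k)$-predictor for $S=\{x\in X:\Gamma_k(x)\le k\delta/1024\}$.*

The proof is in Appendix B. We can now state the main result.

**Theorem 1.** *Fix a list of distance functions, $L>0$, $k\ge1$ and $\varepsilon>0$. There is a deterministic method with at most $3k$ oracle calls, all in $X$, whose output $\hat x\in X$ has the following property. For every $L$-smooth $f$ and every $x^\circ\in X$,*

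$$\frac{2^{34}L\,\mathcal D_k(x^\circ)}{k^2}\le\varepsilon\quad\Longrightarrow\quad f(\hat x)-f(x^\circ)\le\varepsilon.\tag{4}$$

*Proof.* Take $\delta^2=\varepsilon k/(864L)$. Since $12\cdot864\cdot1024^2\le2^{34}$, the hypothesis in (4) gives $\Gamma_k(x^\circ)\le k\delta/1024$. Apply Lemmas 2 and 1. ∎

No bound on $\mathcal D_k(x^\star)$ has to be known. Run the method for $k=1,2,4,\dots$ and keep the output with the smallest $v$. It is $\varepsilon$-optimal after at most $6k$ calls, where $k$ is the first power of two for which a minimizer satisfies the hypothesis in (4). By Proposition 1, this is $O(1+\sqrt{L\psi_1(x^\star)/\varepsilon})$ calls in the worst case, which is the order given by (1).

Uniform rates follow by listing nets of $X$.

**Corollary 1.** *Let $0\le a<1$ and $D>0$. Suppose that for each $j\le k$, the set $X$ is covered by $2^{j-1}$ sets of the form $\{\psi\le(k/j)^aD\}$, where each $\psi$ is a distance function. Then a deterministic method with at most $3k$ calls has error at most $2^{34}C_aLD/k^2$ on every $L$-smooth $f$.*

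*Proof.* Place the functions of the $j$th cover at the indices $2^{j-1}\le i<2^j$, and apply Proposition 1 and Theorem 1. ∎

Some averaging over $j$ is necessary: Theorem 1 is false with $D_k$ in place of $\mathcal D_k$ (Remark 1 in Appendix D).

### 4.2 A convex family of starting points

When the distance functions depend convexly on a parameter, no sum over scales is needed. Let $X$ be compact. Let $\Psi:X\times\mathbb R^m\to\mathbb R$ be continuous, jointly convex, and 1-strongly convex in its first argument. Define

$$I_\delta(x)=\ln\frac{\int_{\mathbb R^m}\max_{u\in X}e^{-16\Psi(u,w)/\delta^2}\,dw}{\int_{\mathbb R^m}e^{-16\Psi(x,w)/\delta^2}\,dw},$$

and assume that the numerator is finite. For $m=0$ and $\Psi=\psi$, this equals $16(\psi(x)-\min_X\psi)/\delta^2$.

**Lemma 3.** *Under these assumptions, there is a $(\delta,k)$-predictor for $\{x\in X:I_\delta(x)\le k/24\}$.*

The proof is in Appendix C. Combining it with Lemma 1 gives the second result.

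**Theorem 2.** *Let $X$, $\Psi$ and $\delta$ be as above. There is a deterministic method with at most $3k$ oracle calls, all in $X$, such that for every $L$-smooth $f$ and every $x^\circ\in X$ with $I_\delta(x^\circ)\le k/24$,*

$$f(\hat x)-f(x^\circ)\le864\,L\delta^2/k .$$

**Corollary 2.** *Let the norm be Euclidean and let $X$ be compact. Put $\omega(X)=\mathbb E\max_{x\in X}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. A deterministic method with at most $3k$ calls has error at most $2^{23}L\,\omega(X)^2/k^3$ on every $L$-smooth $f$.*

*Proof.* We may assume that $X$ is not a point. Take $\Psi(x,w)=\frac12\|x-w\|^2$ and $K=4X/\delta$. The substitution $w=\delta\xi/4$ gives

$$I_\delta(x)=\ln\mathbb E\exp\max_{u\in K}\big(\langle\xi,u\rangle-\tfrac12\|u\|^2\big).$$

For every compact convex $K$, the right side is at most $\omega(K)$. This is the inequality of McMullen [1991] in the form of Vitale [1996]. Hence $I_\delta\le4\omega(X)/\delta$, and we take $\delta=96\,\omega(X)/k$. ∎

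The Steiner point analysis of Loginov et al. [2026] also rests on Gaussian width, but has an additional factor $\ln k$.

## 5 Example: Schatten balls and the spectrahedron

Let $\|\cdot\|_p$ be the Schatten $p$-norm on $\mathbb R^{n\times n}$, and let $B_p$ be its unit ball. The spectrahedron $\Sigma_n$ is the set of symmetric positive semidefinite matrices of trace one. Let $\mathcal R_k$ be the minimax value of $f(\hat x)-\min_Xf$ over deterministic methods with $k$ calls and $L$-smooth functions $f$.

**Theorem 3.** *Let $1\le k\le n^2/4$.*

*(i) Let $X=B_p$ with the norm $\|\cdot\|_q$, where $1\le p\le2$, $p\le q\le\infty$ and $q>1$. Put $b=1/p-1/\min(q,2)$. Then, with constants depending only on $p$ and $q$,*

$$\mathcal R_k\asymp\frac L{k^2}\min\{1,n/k\}^{2b}.$$

*(ii) Let $X=\Sigma_n$ or $X=B_1$, with the norm $\|\cdot\|_1$. Then, with absolute constants,*

$$\mathcal R_k\asymp L\min\Big\{\frac1k,\ \frac{\ln(en^2/k)}{k^2}\Big\}.$$

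*The upper bounds use only calls in $X$. The lower bounds allow calls anywhere.*

*Proof of the upper bounds.* The Frank–Wolfe method has error at most $2L\operatorname{diam}(X)^2/(k+2)$ [Jaggi, 2013]. This handles $k\le2$ and the term $1/k$ in (ii). For the remaining bounds it suffices to use $3k$ calls, since replacing $k$ by $\lfloor k/3\rfloor$ changes only constants.

We use the following theorem of Hinrichs, Prochno and Vybíral [2017]. For $p\le q\le\infty$ and $j\le n^2$, the ball $B_p$ is covered by $2^{j-1}$ balls of the norm $\|\cdot\|_q$ with radius

$$C_{p,q}\min\{1,n/j\}^{1/p-1/q}.\tag{5}$$

(i) Smoothness for $q>2$ implies smoothness for $q=2$, so assume $q\le2$. For every matrix $c$, the function $\|x-c\|_q^2/(2(q-1))$ is a distance function [Ball, Carlen and Lieb, 1994].

If $b<1/2$, combine (5) with $\min\{1,n/j\}\le(k/j)\min\{1,n/k\}$, and apply Corollary 1 with $a=2b$.

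If $b=1/2$, then $(p,q)=(1,2)$. Theorem 1 with $\psi_1=\frac12\|\cdot\|_2^2$ gives $O(L/k^2)$. Corollary 2 gives $O(Ln/k^3)$, because $\omega(B_1)=\mathbb E\|\xi\|_\infty\le2\sqrt n$ [Davidson and Szarek, 2001].

(ii) Apply (5) with $(p,q)=(1,\infty)$, and move the centers into $\Sigma_n$, which at most doubles the radius. This covers $\Sigma_n$ by $2^{j-1}$ operator norm balls of radius $\eta=Cn/j$. For each center $c$, put $\sigma=(c+\eta I)/(1+n\eta)$, and define

$$\psi(x)=\operatorname{tr}x(\ln x-\ln\sigma)\ \text{ on }\Sigma_n,\qquad \psi=+\infty\ \text{ elsewhere}.$$

This is a distance function for $\|\cdot\|_1$, by the quantum Pinsker inequality. If $x\in\Sigma_n$ and $\|x-c\|_\infty\le\eta$, then $x\preceq(1+n\eta)\sigma$. Operator monotonicity of the logarithm gives

$$\psi(x)\le\ln(1+Cn^2/j)\le C'(k/j)^{1/2}\ln(en^2/k)\qquad(j\le k).$$

Corollary 1 with $a=1/2$ proves the bound for $\Sigma_n$.

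Finally, consider the map that sends a symmetric $2n\times2n$ matrix to twice its upper right block. It does not increase the trace norm, and it maps $\Sigma_{2n}$ onto $B_1$. Composing $f$ with it proves the bound for $B_1$. ∎

The lower bounds are proved in Appendix D.

## 6 Conclusion

The divergence in the accelerated mirror descent bound can be replaced by a weighted mean of divergences to exponentially many starting points, at a constant factor in oracle calls. Together with the version for convex families, this gives optimal deterministic rates for the matrix problems of Theorem 3. The first predictor is defined by backward induction and the second by an integral, and we make no claim about their running time. We also leave open whether the input $\varepsilon$ can be removed without loss, and whether Theorem 3 holds for randomized methods.

## A Proof of Lemma 1

**The cuts exist.** At a cut, $\ell>v-Q\alpha$ on $B$, so $H>1$ on $B$. Since $H\ge0$, we have $H(u)+\|u-z_t\|/\delta\ge1$ for all $u\in X$. The dual unit ball is compact, so the minimax theorem gives $g_t$ in that ball with $H(u)-\langle g_t,u-z_t\rangle/\delta\ge1$ for all $u\in X$. Together with $H\ge0$, this is (3).

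**The value $v$ bounds $f(x)$.** This holds initially, and cuts change neither $x$ nor $v$. At a descent step, $x^+-y=\alpha(u-z_t)$ and $\ell(x)\le f(x)\le v$. Therefore

$$f(x^+)\le(1-\alpha)\ell(x)+\alpha\ell(u)+\tfrac12Q\alpha^2\le v^+\le v-\tfrac12Q\alpha^2.\tag{6}$$

**Number of calls.** A descent step with $\alpha<1$ doubles $\alpha$ and so undoes an earlier cut. There are at most $k-1$ such steps.

After a descent step with $\alpha=1$, the next iteration has the same $y$, $\ell$ and $B$, and it has $v=\min_B\ell+Q/2$. It is therefore a cut. Hence there are at most $k$ descent steps with $\alpha=1$. With the $k$ cuts and the initial call, the total is at most $3k$.

**Bounding the error.** Fix $x^\circ\in S$. We may assume that the final $v$ exceeds $f(x^\circ)$. Then $\beta=Q/(v-f(x^\circ))$ is positive and nondecreasing along the run. Since $\ell(x^\circ)\le f(x^\circ)$, inequality (3) gives

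$$h_t(x^\circ)\le\Big(2-\frac1{\alpha\beta}\Big)_+\le\alpha\beta\,\mathbf 1\{\alpha\beta>1/2\}.$$

Consider a descent step with parameter $\alpha$ that changes $\beta^-$ into $\beta$, and put $\theta=\alpha\beta$. The cuts that follow it, up to the next descent step, have parameters at most $2\alpha,\alpha,\alpha/2,\dots$. They contribute at most $4\theta$ to $\sum_th_t(x^\circ)$, and they contribute nothing unless $\theta>1/4$.

By (6), $1/\beta^-\ge1/\beta+\alpha^2/2$. So for $\theta>1/4$,

$$\beta-\beta^-\ge\frac{\theta^2}{2+\alpha\theta}\ge\frac{\theta^2}{2+\theta}\ge\frac\theta9 .$$

In all cases, these cuts contribute at most $36(\beta-\beta^-)$. The cuts before the first descent step contribute at most twice the initial value of $\beta$. Summing,

$$k/24\le\sum_{t=1}^kh_t(x^\circ)\le36\,\beta_{\rm final}.$$

This is the inequality $v-f(x^\circ)\le864\,Q/k$. ∎

## B Proof of Lemma 2

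Put $\Gamma=k\delta/1024$, $s_0=\Gamma/k$ and $a_j(x)=\sqrt{D_j(x)\ln(ek/j)/j}$. For $x\in S$, the sequence $a_j(x)$ is nonincreasing and has sum at most $\Gamma$, so $a_k(x)\le s_0$. For $s\ge s_0$, let $j(x,s)$ be the least $j$ with $a_j(x)\le s$.

We begin with an auxiliary estimate at a single scale.

**Lemma 4.** *Let $(\ell_t,\ell_t')_{t\le k}$ be random affine functions that take finitely many values and have slopes in the dual unit ball. Suppose that, given the earlier pairs, $\ell_t$ and $\ell'_t$ are independent and identically distributed. For each $s\ge s_0$ there is a random variable $W_s$ with $\mathbb EW_s\le0$ such that, for all $x\in S$,*

$$\sum_t\mathbf 1\{\ell_t'(x)>3s\}\le2\sum_t\mathbf 1\{\ell_t(x)>s\}+21\,j(x,s)+W_s .$$

*Proof.* An *expert* $\nu$ consists of an index $i$ and a word of length $k$ over five letters. It starts from $\zeta_1=0$ and plays $u_t=\nabla\psi_i^*(\zeta_t)$. Its $t$th letter selects the increment $\zeta_{t+1}-\zeta_t$ among $0$, $\pm s\nabla\ell_t$ and $\pm s\nabla\ell_t'$. Put

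$$Y_\nu=\sum_t\big(\mathbf 1\{\ell'_t(u_t)>2s\}-2\cdot\mathbf 1\{\ell_t(u_t)>2s\}\big).$$

For a fixed expert, $u_t$ depends only on the earlier pairs. Given these, the two indicators are independent Bernoulli variables with a common mean $\pi$. So the conditional expectation of the exponential of one third of the $t$th term is at most $\exp(\pi(e^{1/3}+e^{-2/3}-2))\le1$. Hence $\mathbb Ee^{Y_\nu/3}\le1$.

Let $\mathcal E_j$ be the set of experts with $i<2^j$ and at most $d_j=2j/\ln(ek/j)$ nonzero letters. With $\rho=j/(ek)$,

$$|\mathcal E_j|\le2^j\rho^{-d_j}(1+4\rho)^k\le2^je^{2j}e^{4j/e}\le e^{4.2j}.$$

Define $W_s=\max_{j\le k}\max_{\nu\in\mathcal E_j}(Y_\nu-15j)$. Jensen's inequality gives

$$\mathbb EW_s\le3\ln\sum_{j\ge1}e^{-0.8j}\le0 .$$

Now fix an outcome and $x\in S$. Let $j=j(x,s)$, and choose $i<2^j$ with $\psi_i(x)=D_j(x)$. Then $\psi_i(x)\le s^2d_j/2$. We build a word as follows. If some $g\in\{\pm\nabla\ell_t,\pm\nabla\ell'_t\}$ satisfies $\langle g,x-u_t\rangle>s$, use the increment $sg$. Otherwise use $0$.

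The quantity $\psi_i(x)+\psi_i^*(\zeta_t)-\langle\zeta_t,x\rangle$ is nonnegative and is initially at most $\psi_i(x)$. By (2), each nonzero letter decreases it by at least $s^2/2$. So there are at most $d_j\le2j$ nonzero letters, and this expert $\nu$ belongs to $\mathcal E_j$.

At a zero letter, each of $\ell_t$ and $\ell'_t$ differs by at most $s$ between $x$ and $u_t$. So $\mathbf 1\{\ell_t'(x)>3s\}-2\cdot\mathbf 1\{\ell_t(x)>s\}$ is at most the $t$th term of $Y_\nu$. At a nonzero letter, it exceeds that term by at most $3$. Its sum over $t$ is therefore at most $Y_\nu+6j\le W_s+21j$. ∎

*Proof of Lemma 2.* We may assume that $S$ is nonempty. Let $Y\subset X$ be its closed convex hull. On $S$ we have $\psi_1\le\Gamma^2$. Strong convexity at the midpoint of $x,x'\in S$ gives $\|x-x'\|^2\le8\Gamma^2$. So $Y$ is compact, with diameter at most $3\Gamma$.

If $\delta>6\Gamma$, any constant prediction in $S$ gives $h_t\ge1/2$ on $S$, and we are done. Assume $\delta\le6\Gamma$.

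**The predictor.** Let $\mathcal L$ be the set of affine functions with slope in the dual unit ball that are at most $9\Gamma$ on $Y$. Define bounded functions by backward induction:

$$V_k(\ell_1,\dots,\ell_k)=-12\inf_{x\in S}\sum_t\ell_t(x)_+,$$

$$V_{t-1}(\ell_1,\dots,\ell_{t-1})=\sup_P\ \min_{z\in Y}\ \mathbb E_{\ell\sim P}\big[\ell(z)_++V_t(\ell_1,\dots,\ell_{t-1},\ell)\big].$$

Here $P$ ranges over the finitely supported distributions on $\mathcal L$. The expectation is affine in $P$, and it is continuous and convex in $z$ on the compact set $Y$. By the minimax theorem, there is $z_t\in Y$ such that

$$\ell(z_t)_++V_t(\ell_1,\dots,\ell_{t-1},\ell)\le V_{t-1}(\ell_1,\dots,\ell_{t-1})\qquad\text{for all }\ell\in\mathcal L .$$

The predictor announces this $z_t$. On receiving $g_t$, it records $\ell_t=\delta+\langle g_t,\cdot-z_t\rangle$, which belongs to $\mathcal L$. Summing over $t$,

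$$k\delta\le12\,\delta\sum_th_t(x)+V_0\qquad\text{for all }x\in S.\tag{7}$$

**Bounding $V_0$.** Fix $\eta>0$. For each history, choose a distribution $P_t$ within $\eta/k$ of the supremum. Draw $\ell_t$ and $\ell_t'$ independently from $P_t$, where $P_t$ depends only on $\ell_1,\dots,\ell_{t-1}$. Then

$$\begin{aligned}V_0-\eta&\le\mathbb E\Big[\sum_t\min_{z\in Y}\mathbb E_{\ell\sim P_t}\ell(z)_+-12\inf_{x\in S}\sum_t\ell_t(x)_+\Big]\\&\le\mathbb E\sup_{x\in S}\sum_t\big(\mathbb E_{\ell\sim P_t}\ell(x)_+-12\,\ell_t(x)_+\big)\\&\le\mathbb E\sup_{x\in S}\sum_t\big(\ell'_t(x)_+-12\,\ell_t(x)_+\big).\end{aligned}$$

The last step is Jensen's inequality, since $\ell_t'$ has law $P_t$ given the whole sequence $\ell_1,\dots,\ell_k$.

Let $s$ range over the numbers $2^is_0\le3\Gamma$ with $i\ge0$. Summing geometric series, for $0\le\lambda\le9\Gamma$,

$$\lambda\le3s_0+3\sum_ss\,\mathbf 1\{\lambda>3s\},\qquad\sum_ss\,\mathbf 1\{\lambda>s\}\le2\lambda .$$

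Also, $j(x,s)-1$ is the number of indices $j$ with $a_j(x)>s$. Hence

$$\sum_ss\,j(x,s)\le\sum_ss+2\sum_ja_j(x)\le8\Gamma .$$

Multiply the inequality of Lemma 4 by $3s$ and sum over $s$. This gives, for all $x\in S$,

$$\sum_t\ell'_t(x)_+\le3\Gamma+12\sum_t\ell_t(x)_++504\,\Gamma+3\sum_ssW_s .$$

Taking expectations and letting $\eta\to0$, we obtain $V_0\le507\,\Gamma\le k\delta/2$. Then (7) gives $\sum_th_t(x)\ge k/24$. ∎

## C Proof of Lemma 3

Let $F:X\times\mathbb R^m\to\mathbb R$ be continuous, jointly convex, and $(16/\delta^2)$-strongly convex in $x$. Write $\hat F(w)=\min_{x\in X}F(x,w)$. The minimizer $x_F(w)$ is unique and continuous in $w$, and

$$F(x,w)\ge\hat F(w)+8\|x-x_F(w)\|^2/\delta^2.\tag{8}$$

Suppose that $Z(F)=\int e^{-\hat F}$ is finite. Let $W$ have density $e^{-\hat F}/Z(F)$, and put $z(F)=\mathbb Ex_F(W)\in X$. The map $x_F$ need not be affine. Nevertheless, $z(F)$ satisfies a version of the centroid inequality of Grünbaum [1960].

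**Lemma 5.** *Let $\|g\|_*\le1$ and $h(x)=(1+\langle g,x-z(F)\rangle/\delta)_+$. Then $Z(F+h)\le e^{-1/12}Z(F)$.*

*Proof.* Write $z=z(F)$. Let $U$ be a standard exponential variable independent of $W$, and put

$$T_0=\langle g,x_F(W)-z\rangle,\qquad T=\max\{\langle g,x-z\rangle:x\in X,\ F(x,W)\le\hat F(W)+U\}.$$

By (8), $T_0\le T\le T_0+\delta\sqrt{U/8}$. In particular $\mathbb ET\ge\mathbb ET_0=0$. Integrating out $U$,

$$G(\tau):=\mathbb P(T\ge\tau)=\frac1{Z(F)}\int\exp\big(-\min\{F(x,w):x\in X,\ \langle g,x-z\rangle\ge\tau\}\big)\,dw,$$

where an empty minimum is $+\infty$. The minimum is jointly convex in $(w,\tau)$. Marginals of log-concave functions are log-concave [Prékopa, 1973], so $G$ is log-concave.

We have $\mathbb P(G(T)\le u)\le u$ for $u\in[0,1]$, and hence $\mathbb E\ln G(T)\ge-1$. By monotonicity of $G$ and Jensen's inequality, $G(0)\ge G(\mathbb ET)\ge e^{-1}$. Therefore

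$$\mathbb P(T_0\ge-\delta/2)\ge\mathbb P(T\ge0)-\mathbb P(U>2)\ge e^{-1}-e^{-2}.$$

On the event $T_0\ge-\delta/2$, take any $x\in X$ and put $\rho=\|x-x_F(W)\|/\delta$. By (8),

$$F(x,W)+h(x)\ge\hat F(W)+8\rho^2+\tfrac12-\rho\ge\hat F(W)+\tfrac{15}{32}.$$

Outside this event we use $h\ge0$. It follows that

$$Z(F+h)/Z(F)\le1-(e^{-1}-e^{-2})(1-e^{-15/32})\le1-\tfrac1{12}\le e^{-1/12}.\qquad∎$$

*Proof of Lemma 3.* Put $F_0=16\Psi/\delta^2$, $z_t=z(F_{t-1})$ and $F_t=F_{t-1}+h_t$. Each $F_t$ satisfies the assumptions above. By Lemma 5, for every $x\in X$,

$$e^{-\sum_th_t(x)}\int e^{-F_0(x,w)}dw\le Z(F_k)\le e^{-k/12}Z(F_0).$$

Thus $\sum_th_t(x)\ge k/12-I_\delta(x)$, which proves the claim. ∎

## D Proof of the lower bounds

We follow the resisting oracle scheme of Guzmán and Nemirovski [2015]. Their smoothing loses a logarithm, so we replace it with one that uses the order in which the affine pieces are revealed. Throughout, $K=k+1$.

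**Lemma 6.** *Suppose that a rule is shown arbitrary points $x_1,\dots,x_K\in E$ one at a time. It answers $x_t$ with an affine function $a_t$ whose slope lies in the dual unit ball. Suppose that it always ensures the following.*

*(a) $a_s(x_t)\le a_t(x_t)$ for $s>t$, and $a_K(x_K)\ge0$.*

*(b) Some $x^\circ\in X$ satisfies $a_t(x^\circ)\le-\gamma<0$ for all $t$.*

*Then for every deterministic method with $k$ calls, there are a function $f$ that is $L$-smooth on $E$ and a point $x^\circ$ as in (b) such that $f(\hat x)-f(x^\circ)\ge L\gamma^2/(32K)$.*

*Proof.* Let $\phi(u)=e^u$ for $u\le0$ and $\phi(u)=1+u$ for $u\ge0$. Put $\tau=\gamma/(4K)$ and $y_t=a_t/\tau-2t$, and define

$$M_K=1+y_K,\qquad M_t=M_{t+1}+\phi(y_t-M_{t+1}),\qquad f=\tfrac14L\tau^2M_1 .$$

**Smoothness.** The map $(y,M)\mapsto M+\phi(y-M)$ is convex, continuously differentiable and nondecreasing in $M$. So $f$ is convex and continuously differentiable.

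Restrict to a line traversed at speed $\tau$, so that $|y_t'|\le1$. With $\pi_t=\phi'(y_t-M_{t+1})\in(0,1]$, we have $M_t'=\pi_ty_t'+(1-\pi_t)M_{t+1}'$. Hence $|M_t'|\le1$ by backward induction. The function $\ln\pi_t=\min(0,y_t-M_{t+1})$ is then 2-Lipschitz, so $|\pi_t'|\le2\pi_t$ almost everywhere. Thus, almost everywhere,

$$M_t''=\pi_t'(y_t'-M_{t+1}')+(1-\pi_t)M''_{t+1}\le4\pi_t+(1-\pi_t)M''_{t+1}.$$

By induction, $M_1''\le4$. So $f$ has second derivative at most $L$ along every line of unit speed. For a convex function on $E$, this implies that $\nabla f$ is $L$-Lipschitz [Nesterov, 2018, Theorem 2.1.5].

**Locality.** The inequality $e^{\phi(u)}\le1+e^{1+u}$ gives

$$M_t\le1+\ln\sum_{s\ge t}e^{y_s}.\tag{9}$$

By (a) and (9), for $t<K$,

$$M_{t+1}(x_t)\le y_t(x_t)+1-\ln(e^2-1)<y_t(x_t).$$

So $M_t=1+y_t$ near $x_t$, and there $f$ depends only on $a_1,\dots,a_t$. We can therefore answer the calls $x_1,\dots,x_k$ as they arrive, consistently with the final $f$. We then take $x_K=\hat x$.

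**The gap.** We have $M_1(x_K)\ge M_K(x_K)\ge1-2K$. By (b) and (9), $M_1(x^\circ)\le1-\gamma/\tau=1-4K$. Hence $f(\hat x)-f(x^\circ)\ge L\tau^2K/2=L\gamma^2/(32K)$. ∎

*Proof of the lower bound in Theorem 3(i).* Let $r\ge 1$ be the least power of two with $rn\ge K$. Then $r\le n$ and $r\le4\max(1,k/n)$. We choose $K$ matrices supported on the first $r$ rows, orthonormal for the Frobenius inner product.

- If $q\ge2$, we take matrix units.
- If $q<2$, let $(H_{ci})$ be a Hadamard matrix of order $r$. We choose among the $rn$ matrices whose $i$th row is $r^{-1/2}H_{ci}\,e_{i+l}^\top$ for $i\le r$, where $c\le r$ and $l\in\mathbb Z/n\mathbb Z$. Each of these has $r$ singular values equal to $r^{-1/2}$.

In both cases, each matrix has dual norm $1/\kappa$, where $\kappa=r^{1/\min(q,2)-1/2}$.

Given $x_t$, pick an unused matrix $P$ that maximizes $|\langle P,x_t\rangle|$. Let $P_t=\pm P$ with $\langle P_t,x_t\rangle\ge0$, and set $a_t=\kappa\langle P_t,\cdot\rangle$. Then (a) holds. The matrix

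$$x^\circ=-r^{1/2-1/p}K^{-1/2}\sum_tP_t$$

has rank at most $r$, so $\|x^\circ\|_p\le r^{1/p-1/2}\|x^\circ\|_2=1$. It satisfies (b) with $\gamma=r^{-b}K^{-1/2}$. Lemma 6 gives $\mathcal R_k\ge Lr^{-2b}/(32K^2)$. ∎

*Proof of the lower bound in Theorem 3(ii).* We treat the two sets together, by placing $x^\circ$ in $\Sigma_n\subset B_1$.

We use the following fact. Impose fewer than $r(r+1)/2$ homogeneous linear conditions on the symmetric $d\times d$ matrices $G$ with $\|G\|_\infty\le1$. Then some solution satisfies

$$\operatorname{tr}G^2\ge d-r+1.\tag{10}$$

To see this, take an extreme point $G$ of the solution set, and suppose that it has $r$ eigenvalues in $(-1,1)$. The symmetric matrices supported on the span of the corresponding eigenvectors form a space of dimension $r(r+1)/2$. This space contains a nonzero $N$ that satisfies the conditions. Then $G\pm\epsilon N$ are solutions for small $\epsilon$, a contradiction. So at least $d-r+1$ eigenvalues equal $\pm1$.

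**Case 1: $k\le10^{-7}n^2$.** Put $r=\lceil\sqrt{10k}\rceil$, $d=2r\le9\sqrt k$ and

$$\eta^2=\min\{1,\ \ln(n/(4d))/K\}.$$

In this range, $\ln(n/(4d))\ge\frac14\ln(en^2/k)$. Starting from $\rho_0=I/n$, we construct $\rho_t\in\Sigma_n$ and matrices $g_t$ with $\|g_t\|_\infty\le1$ such that

$$\|\rho_t\|_2^2\le(1+\eta^2)^t/n,\qquad\langle g_t,x_s\rangle=0,\qquad\langle g_s,\rho_t\rangle\le-\eta/4\qquad(s\le t).\tag{11}$$

In round $t$, work in an eigenbasis of $\rho=\rho_{t-1}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a symmetric $d\times d$ matrix $G$, define the block diagonal matrices

$$\rho'=\bigoplus_{j=1}^{\lfloor n/d\rfloor}\lambda_{jd}I_d\oplus0,\qquad\hat G=\bigoplus_{j=1}^{\lfloor n/d\rfloor}G\oplus0 .$$

They commute, and $0\preceq\rho'\preceq\rho$. Comparing each block with the next $d$ eigenvalues, and using $\|\rho\|_2^2\le e^{\eta^2K}/n\le1/(4d)$, we get

$$\operatorname{tr}\rho'\ge\sum_{i>d}\lambda_i\ge1-\sqrt d\,\|\rho\|_2\ge\tfrac12 .$$

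Impose the conditions

$$\operatorname{tr}G=0,\qquad\langle\hat G,\rho\rangle=0,\qquad\langle\hat G,x_s\rangle=0\ \ (s\le t),\qquad\langle g_s,\rho'\hat G\rangle=0\ \ (s<t).$$

There are $2t+1\le5k<r(r+1)/2$ of them. By (10), they have a solution with $\|G\|_\infty\le1$ and $\operatorname{tr}G^2\ge d/2$. Changing its sign if necessary, we may assume $\langle\rho,\rho'\hat G\rangle\ge0$. Set

$$g_t=\hat G,\qquad\rho_t=\rho-\eta\rho'\hat G=(\rho-\rho')+\rho'(I-\eta\hat G).$$

Then $\rho_t\succeq0$, $\operatorname{tr}\rho_t=1$ and $\|\rho_t\|_2^2\le(1+\eta^2)\|\rho\|_2^2$. The inner products with $g_s$ for $s<t$ are unchanged, and

$$\langle g_t,\rho_t\rangle=-\eta\,(\operatorname{tr}\rho')(\operatorname{tr}G^2)/d\le-\eta/4 .$$

This proves (11). Lemma 6, with $a_t=\langle g_t,\cdot\rangle$ and $x^\circ=\rho_K$, gives $\mathcal R_k\ge L\eta^2/(512K)$, as required.

**Case 2: $10^{-7}n^2<k\le n^2/4$.** The logarithm is now bounded, so it suffices to apply Lemma 6 with $\gamma\ge c/n$.

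Let $r$ be the largest power of two with $2r\le n$, and put $d=r^2>n^2/16$. Let $P_1,\dots,P_d$ be the $r\times r$ matrices with rows $H_{ci}e_{i+l}^\top$, where $c\le r$ and $l\in\mathbb Z/r\mathbb Z$. These are orthogonal matrices, and they are mutually orthogonal for the Frobenius inner product. Split the leading $2r\times2r$ corner of $x$ into four blocks, and define

$$Ax=\big(\langle P_i,\ x_{12}+x_{21}^\top\rangle\big)_{i\le d}\in\mathbb R^d .$$

Each coordinate of $A$ has dual norm $1$. As $x$ ranges over $\Sigma_n$, the matrix $x_{12}+x_{21}^\top$ covers the trace norm unit ball, and hence the Frobenius ball of radius $r^{-1/2}$. So $A\Sigma_n$ contains the Euclidean unit ball, and hence the cube $[-1/r,1/r]^d$.

On this cube we use the staged construction of Nemirovski and Yudin [1983]. Write $y=Ax$ and $|y|=\max_i|y_i|$. There are $J=\lceil K/d\rceil\le8$ stages of $d$ points each, and we pad the sequence with arbitrary points if necessary. Stage $j$ has a center $c_j$, a radius $R_j$, a slope $w_j$ and an offset $b_j$. Initially these equal $0$, $1/r$, $1$ and $0$.

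When $y$ arrives in stage $j$, pick a coordinate $i$, unused in this stage, that maximizes $|y_i-c_{j,i}|$. Let $\sigma_i=\pm1$ be the sign of $y_i-c_{j,i}$, and set $c_{j+1,i}=c_{j,i}-\sigma_iR_j/2$. Add the piece

$$y'\mapsto b_j+w_j\big(|y'_i-c_{j+1,i}|-R_j/2\big).$$

This piece is at most $b_j+w_j|y'_i-c_{j,i}|$, with equality at $y'=y$. So later pieces of the same stage do not exceed it at $y$. At the end of the stage, set

$$R_{j+1}=R_j/5,\qquad w_{j+1}=w_j/2,\qquad b_{j+1}=b_j-w_jR_j/4 .$$

Let $\mu(y)$ be the maximum at $y$ of the pieces present just after $y$ is processed. We claim that, at the end of stage $j$, every point $y$ seen so far satisfies

$$\mu(y)\ge b_{j+1}+w_{j+1}|y-c_{j+1}| .$$

Indeed, by the claim for stage $j-1$ and the preceding paragraph, $\mu(y)\ge b_j$ and no piece of stage $j$ exceeds $\mu(y)$ at $y$. Hence $\mu(y)$ is at least both $b_j$ and $b_j+w_j(|y-c_{j+1}|-R_j/2)$. Averaging these two bounds proves the claim. In particular, no later piece ever exceeds $\mu(y)$ at $y$.

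Each piece is a maximum of two affine functions. Among those present just after $x_t$ is processed, take one that attains $\mu(Ax_t)$, compose it with $A$, and subtract the constant $b_J$. Call the result $a_t$. Then (a) holds.

Finally, $|c_{J+1}|\le1/r$, so $c_{J+1}=Ax^\circ$ for some $x^\circ\in\Sigma_n$. At $c_{J+1}$, the pieces of stage $J$ equal $b_J-w_JR_J/2$. For $j<J$ we have $|c_{J+1}-c_{j+1}|\le R_j/8$, so the pieces of stage $j$ are at most

$$b_j-\tfrac38w_jR_j\le b_{j+1}-\tfrac12w_{j+1}R_{j+1}\le b_J-\tfrac12w_JR_J .$$

The last inequality holds because $b_j-w_jR_j/2$ increases with $j$. So (b) holds with $\gamma=w_JR_J/2\ge10^{-7}/n$, and Lemma 6 completes the proof. ∎

**Remark 1.** Let $X$ be the Euclidean space $\mathbb R^{k+2}$, with $\psi_i=\frac12\|\cdot-e_i\|^2$ for $i\le k+2$. Given $x_t$, mark its largest unmarked coordinate. Some marked index $i$ then maximizes $x_{t,i}$ over all coordinates. Answer with $a_t(x)=x_i-\frac1{k+2}\sum_lx_l$.

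Lemma 6 applies with $\gamma=1/(k+2)$, where $x^\circ$ is the basis vector whose index is never marked. So every deterministic method with $k$ calls has $f(\hat x)-f(x^\circ)\ge L/(32(k+2)^3)$ for some $L$-smooth $f$, even though $x^\circ$ is one of the first $k+2$ starting points. Applying this with $3k$ in place of $k$ gives an instance with positive error and, for $k\geq 4$, with $D_k(x^\circ)=0$. Hence $\mathcal D_k$ cannot be replaced by $D_k$ in Theorem 1.

## References

J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

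C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

D. Dadush, H. Jiang and V. Reis. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. *STOC*, 2022.

C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*, 2022.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

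A. Hinrichs, J. Prochno and J. Vybíral. Entropy numbers of embeddings of Schatten classes. *J. Funct. Anal.*, 2017.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

W. Krichene, A. Bayen and P. Bartlett. Accelerated mirror descent in continuous and discrete time. *NIPS*, 2015, with supplementary material.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

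P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

Y. Nesterov and A. Nemirovski. On first-order algorithms for $\ell_1$/nuclear norm minimization. *Acta Numerica*, 2013.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Res.*, 2015.

R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
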